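\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{FedGibbs: Function values beat gradients in federated learning via Hessian sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zeroth-order federated learning is usually seen as an imitation of first-order learning, in which $d$ function values stand in for one gradient and the Hessian costs each client $d^2$ values. We show that this picture fails once the number of clients $n$ reaches the dimension $d$. In our algorithm, FedGibbs, each client spends $\tilde O(d)$ function values to draw a random vector whose covariance is its own regularized Hessian, and the server pools these vectors into a preconditioner. Suppose that the losses are convex and that no client holds much more than its share of the curvature; the clients need not be similar in any other way. On quadratics with condition number $\kappa$, FedGibbs then reaches accuracy $\omega$ in $O(\log(\kappa/\omega))$ rounds, with $\tilde O(d)$ values and uploaded scalars per client per round. Beyond quadratics it has Newton-type global and local rates at the same cost. We prove that exact gradients cannot achieve this. On the same quadratic class, every randomized method with $\tilde O(1)$ gradients per client per round needs $\tilde\Omega(\min\{\sqrt\kappa,(d^2/n)^{1/11}\})$ rounds to halve its error, even with unlimited communication. At equal budget, function values can therefore need exponentially fewer rounds than gradients. Gradients catch up at $n\approx d^2$, and this threshold is sharp up to logarithms.
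\end{abstract}

\section{Introduction}
In federated learning, $n$ clients minimize the average of their losses over $\mathbb{R}^d$ with the help of a server. Since the clients work in parallel, the training time depends on the number of rounds and on the work of the busiest client in each round. When the losses are black boxes, this work is counted in function values.

The standard zeroth-order approach turns values into gradient estimates and feeds them to a first-order method \cite{fedzo}. A full gradient costs about $d$ values, and recent lower bounds show that this exchange rate is essentially right for several centralized classes \cite{wu,zhang}. With $O(d)$ values per client per round, acceleration \cite{nesterov} then takes about $\sqrt\kappa$ rounds, where $\kappa$ is the condition number.

Curvature information removes the dependence on $\kappa$, but it has been expensive. FedNL \cite{fednl} and SHED \cite{shed} need full local Hessians. DANE \cite{dane} and GIANT \cite{giant} need local solves and similar clients. Maritan, Dey and Schenato introduced FedZeN \cite{fedzen}, which learns the global Hessian from function values through the update of Leventhal and Lewis \cite{ll11}. All its clients probe the same directions, and each direction reduces the bound on the mean squared error by a factor $1-2/(d^2+2d)$. Thus every client pays order $d^2$ values, however large the federation is. Ghadiri et al.\ \cite{ghadiri} solve distributed least squares with $\tilde O(nd+d^2)$ words of communication, but their clients sketch an explicit factorization of the local Hessian, which a black box does not supply.

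\textbf{Contributions}: We ask whether the clients can divide the cost of the curvature among themselves, so that a Newton step costs each of them about as much as one finite-difference gradient. The answer depends on the oracle.

\textit{(i)} With function values they can. In one round, client $i$ spends $\tilde O(d+(1+\sigma_i)d^2/(n\epsilon^2))$ values, and the server estimates the global Hessian to accuracy $\epsilon$ relative to its current preconditioner (Theorem~\ref{thm:est}). Here $\sigma_i$ is the client's share of the curvature, normalized to have average one.

\textit{(ii)} The resulting algorithm, FedGibbs, eliminates the condition number in $O(\log\kappa)$ rounds and then converges like a trust-region Newton method (Theorems~\ref{thm:global} and~\ref{thm:local}). For quadratics with bounded shares and $n\ge d$, its cost per client is optimal up to logarithms.

\textit{(iii)} With gradients they cannot, unless $n$ is nearly $d^2$ (Theorem~\ref{thm:lower} and Proposition~\ref{prop:sharp}). For example, take $n=d$ and $\kappa\le d$. FedGibbs needs $O(\log d)$ rounds, while any method with $\tilde O(1)$ exact gradients per client per round needs $\tilde\Omega(d^{1/11})$. For $n=d^{3/2}$ the comparison is $O(1)$ against $\tilde\Omega(d^{1/22})$.

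Several ingredients are known. Our sampler is a variant of the random-direction Gibbs sampler, whose link to Gauss--Seidel iteration is classical \cite{goodman}. Its rate is that of randomized coordinate descent \cite{ll10,gower}, and zeroth-order methods are known to benefit from a Hessian with small trace \cite{yue}. We assume nothing about the spectrum: the federation itself creates the small trace, through preconditioning. The shares are rescaled block leverage scores \cite{ghadiri}. The gradual refinement of a preconditioner follows \cite{kapralov}, and the trust-region argument follows \cite{ksj}.

Earlier round lower bounds restrict the iterates to certain spans \cite{arjevani}, or take the dimension larger than the total number of queries \cite{woodworth}. Here a single round already returns $n\ge d$ gradients, enough to read off the Hessian if the clients were identical. We use Gaussian conditioning as in \cite{simchowitz,braverman} and a Krylov reduction in the spirit of \cite{chewi}. The new parts are a mask that hides the common Hessian from each client's gradients, and a lemma that converts lack of information into a bound on rounds.

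\textbf{Notation}: The spectral and Frobenius norms are $\norm{\cdot}$ and $\norm{\cdot}_F$, and $\norm{z}_B^2=z^TBz$. We write $\preceq$ for the semidefinite order, $U^+$ for the pseudoinverse, $e_j$ for the canonical basis vectors, and $[n]=\{1,\dots,n\}$. The symbols $\tilde O,\tilde\Omega$ hide powers of the logarithms of $n$, $d$, $1/\epsilon$, the inverse failure probability and the number of rounds.

\section{Problem Formulation}
The goal is to find the minimizer $x^\star$ of
\[
f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb{R}^d,
\]
where client $i$ can evaluate $f_i$ at points of its choice. In a round the server broadcasts a message, and each client computes and replies.

\begin{assumption}\label{as:1}
Each $f_i$ is convex and has an $L_2$-Lipschitz Hessian. The average satisfies $mI\preceq\nabla^2f(x)\preceq L_1I$ for all $x$, with $m>0$. We put $\kappa=L_1/m$.
\end{assumption}

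\begin{assumption}[Hessian stability]\label{as:2}
For some $M\ge0$ and all $x,y$, we have $\nabla^2f(y)\preceq e^{M\norm{y-x}}\nabla^2f(x)$.
\end{assumption}

These constants are known to the algorithm. Assumption~\ref{as:2} follows from Assumption~\ref{as:1} with $M=L_2/m$, but $M$ is often much smaller. It is zero for quadratics. For regularized logistic regression it is at most the largest norm of a feature vector, whatever the regularization \cite{bach}.

The \emph{share} of client $i$ at $x$ is
\[
\sigma_i(x)=\tfrac1d\tr\big(\nabla^2f(x)^{-1}\nabla^2f_i(x)\big).
\]
Shares are affine invariant and always have average one. The federation is \emph{$\sigma$-balanced} if they are all at most $\sigma$. Balance follows from the similarity condition $\nabla^2f_i\preceq\sigma\nabla^2f$, and is much weaker. For instance, $d$ clients with $f_i(x)=(a_i^Tx-y_i)^2$ are $1$-balanced for every basis $a_1,\dots,a_d$. FedGibbs is correct without balance and does not need to know the shares. They only determine how the work is divided.

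\section{Zeroth-order Oracles}

\subsection{Gradients and bilinear forms}
Fix a point $x$ and a finite-difference step $\mu>0$. Write $H_i=\nabla^2f_i(x)$ and $H=\nabla^2f(x)$. Central differences along $e_1,\dots,e_d$, averaged over the clients, give a vector $g$ within $L_2\mu^2/6$ of $\nabla f(x)$ in each coordinate. Hence
\begin{equation}\label{eq:nu}
\frac{\norm{g-\nabla f(x)}}{\sqrt m}\le\nu:=\frac{\sqrt d\,L_2\mu^2}{6\sqrt m}.
\end{equation}

Suppose that the clients know a matrix $P\succeq H$. Put $F=P^{-1/2}$ and $A_i=FH_iF$. For $z\ne0$ and $v=Fz/\norm{Fz}$ define
\[
\phi_i(z)=\norm{Fz}^2\,\frac{f_i(x+\mu v)-2f_i(x)+f_i(x-\mu v)}{\mu^2},
\]
and let $\phi_i(0)=0$. Taylor's theorem and $P\succeq mI$ give
\[
|\phi_i(z)-z^TA_iz|\le\zeta\norm z^2,\qquad \zeta:=L_2\mu/(3m).
\]
For unit vectors $u,z$, the number $(\phi_i(u+z)-\phi_i(u-z))/4$ is therefore within $\zeta$ of $u^TA_iz$. By rescaling, four new values give any bilinear form $u^TA_iz$ with error at most $\zeta\norm u\norm z$.

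Assume $\zeta\le1$. The client normalizes its matrix by setting
\begin{equation}\label{eq:wB}
w_i=2+\frac1d\sum_{j=1}^d\phi_i(e_j),\qquad B_i=I+\frac{A_i}{w_i}.
\end{equation}
Since $0\le\tr A_i\le d\sigma_i(x)$, we have $1+\frac1d\tr A_i\le w_i\le3+\sigma_i(x)$. Consequently
\begin{equation}\label{eq:Bprop}
B_i\succeq I,\qquad \tr B_i\le2d,\qquad \frac1n\sum_i w_i\le4 .
\end{equation}
Bilinear forms of $B_i$ are also available with error $\zeta\norm u\norm z$. The matrix $B_i$ itself is never formed.

\subsection{Sampling from the local Hessian}
Let $B\succeq I$ with $\tr B\le2d$. Draw independent uniform unit vectors $u_t$ and independent uniform signs $\xi_t$. Starting from $z_0=0$, iterate for $t\in[\tau]$
\begin{equation}\label{eq:gibbs}
\begin{gathered}
b_t=u_t^TBu_t,\qquad c_t=u_t^TBz_{t-1},\\
z_t=z_{t-1}+\Big(\frac{\xi_t}{\sqrt{b_t}}-\frac{c_t}{b_t}\Big)u_t,
\end{gathered}
\end{equation}
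and output the \emph{sample} $y=Bz_\tau$. This takes $2\tau+d$ bilinear forms. The scalars $b_t,c_t$ are a directional curvature and a directional slope, as in \cite{fedzen}. The difference is that the slope is taken at a point which depends on the client's earlier measurements.

\begin{lemma}[Hessian sample]\label{lem:sample}
The sample satisfies:
\begin{enumerate}
\item[(i)] $0\preceq B-\E[yy^T]\preceq2d^2e^{-\tau/(\pi d)}I$.
\item[(ii)] $\norm y^2\le2d\tau$, and $\Prob(\norm y^2>4d\ell)\le2e^{-\ell}$ for all $\ell>0$.
\item[(iii)] Let $\hat y$ be computed with the same $u_t,\xi_t$, but with an error of at most $\zeta\norm u\norm z$ in each form $u^TBz$. If $24d\tau^{3/2}\zeta\le1$, then $\norm{\hat y-y}\le24d\tau^{3/2}\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
In terms of $\tilde z_t=B^{1/2}z_t$ and the unit vectors $p_t=B^{1/2}u_t/\sqrt{b_t}$, the recursion reads
\begin{equation}\label{eq:white}
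\tilde z_t=(I-p_tp_t^T)\tilde z_{t-1}+\xi_tp_t .
\end{equation}

(i) Let $I-E_t$ be the covariance of $\tilde z_t$ given the directions. Then $E_0=I$ and $E_t=(I-p_tp_t^T)E_{t-1}(I-p_tp_t^T)$. So $E_t\succeq0$ and $\tr E_t=\tr E_{t-1}-p_t^TE_{t-1}p_t$. For a fixed $a$ and a standard Gaussian vector $u$, Cauchy--Schwarz gives
\[
\E(a^Tp_t)^2=\E\frac{(a^TB^{1/2}u)^2}{u^TBu}
\ge\frac{(\E|a^TB^{1/2}u|)^2}{\tr B}\ge\frac{\norm a^2}{\pi d}.
\]
Thus $\E\tr E_\tau\le de^{-\tau/(\pi d)}$. The claim follows from $B-\E[yy^T]=B^{1/2}\E[E_\tau]B^{1/2}$ and $\norm B\le2d$.

(ii) The two terms in \eqref{eq:white} are orthogonal, so $\norm{z_t}_B^2\le t$ and $\norm y^2\le2d\tau$. Given the directions, $y=\sum_t\xi_ta_t$ for fixed vectors $a_t$, and $\sum_t\norm{a_t}^2=\tr(B(I-E_\tau))\le2d$. Now apply the vector Hoeffding inequality $\Prob(\norm y\ge s)\le2\exp(-s^2/(2\sum_t\norm{a_t}^2))$ \cite{pinelis}.

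(iii) Let $\hat z_t$ be the perturbed chain, and put $c=u_t^TB\hat z_{t-1}$. We have $b_t\ge1$, $\hat b_t\ge1/2$ and $|c|\le\sqrt{b_t}\norm{\hat z_{t-1}}_B$. Therefore
\[
|\hat b_t^{-1/2}-b_t^{-1/2}|\le2\zeta,\qquad
|\hat c_t/\hat b_t-c/b_t|\le4\zeta\norm{\hat z_{t-1}}_B .
\]
By \eqref{eq:white}, an exact step is nonexpansive in $\norm\cdot_B$. As long as $\norm{\hat z_t-z_t}_B\le1$, this distance thus grows in one step by at most
\[
\sqrt{2d}\,\zeta\big(2+4(\sqrt\tau+1)\big)\le15\sqrt{d\tau}\,\zeta .
\]
By induction it never exceeds $15\sqrt d\,\tau^{3/2}\zeta\le1$. Including the errors in the $d$ coordinates of $B\hat z_\tau$, we get
\[
\norm{\hat y-y}\le15\sqrt2\,d\tau^{3/2}\zeta+\sqrt d\,\zeta(\sqrt\tau+1)\le24d\tau^{3/2}\zeta.\qedhere
\]
\end{proof}

\section{Federated Hessian estimation}
Fix $\epsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C_0$. Set
\begin{equation}\label{eq:par}
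\ell=C_0\log\frac{2nd}{\epsilon\delta},\quad
\tau=\lceil\pi d\ell\rceil,\quad
N=\frac{168\,d\ell^2}{\epsilon^2},
\end{equation}
and choose $\mu$ so that
\begin{equation}\label{eq:mu}
L_2\mu\le\frac{m\epsilon}{700\,d^{3/2}\tau^2}.
\end{equation}
Client $i$ computes $w_i$ and $N_i=\lceil Nw_i/n\rceil$ independent samples $\hat y_{ij}$ for $B_i$, and uploads them. The server forms
\begin{equation}\label{eq:Hhat}
\hat H=P^{1/2}\Bigg[\frac1n\sum_{i=1}^n w_i\Big(\frac1{N_i}\sum_{j=1}^{N_i}\hat y_{ij}\hat y_{ij}^T-I\Big)\Bigg]P^{1/2}.
\end{equation}

We will use the matrix Bernstein inequality \cite{tropp}. If $X_j$ are independent centered symmetric $d\times d$ matrices with $\norm{X_j}\le R$ and $\norm{\sum_j\E X_j^2}\le v$, then
\begin{equation}\label{eq:bern}
\Prob\Big(\Big\|\sum_jX_j\Big\|\ge s\Big)\le2d\exp\Big(\frac{-s^2}{2v+2Rs/3}\Big).
\end{equation}

\begin{theorem}[Shared Hessian estimation]\label{thm:est}
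Let Assumption~\ref{as:1} hold and let $P\succeq H$. With probability at least $1-\delta$,
\[
-\epsilon P\preceq\hat H-H\preceq\epsilon P .
\]
The numbers of values computed and of scalars uploaded by client $i$ are both
\begin{equation}\label{eq:cost}
O\Big(d\ell+\frac{(1+\sigma_i(x))\,d^2\ell^3}{n\epsilon^2}\Big).
\end{equation}
\end{theorem}

\begin{proof}
The cost is $O(N_i\tau)$, which gives \eqref{eq:cost}. Give each sample of client $i$ the weight $a_i=w_i/(nN_i)$. Every weight is at most $1/N$, and by \eqref{eq:Bprop} the weights of all samples sum to at most $4$. We must show that $\sum_{ij}a_i\hat y_{ij}\hat y_{ij}^T$ is within $\epsilon$ of
\[
\bar B=\frac1n\sum_iw_iB_i=\Big(\frac1n\sum_iw_i\Big)I+FHF\preceq5I .
\]

Let $y_{ij}$ be the exact samples. By Lemma~\ref{lem:sample}(ii),(iii) and \eqref{eq:mu}, replacing $\hat y_{ij}$ with $y_{ij}$ changes the sum by at most $4\cdot24d\tau^{3/2}\zeta\cdot3\sqrt{2d\tau}\le\epsilon/4$.

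Let $X_{ij}=a_iy_{ij}y_{ij}^T$ if $\norm{y_{ij}}^2\le4d\ell$, and $X_{ij}=0$ otherwise. With probability at least $1-2(4N+n)e^{-\ell}$, no sample is truncated. Lemma~\ref{lem:sample}(i),(ii) gives
\[
0\preceq\bar B-\sum_{ij}\E X_{ij}\preceq4(2d^2+4d\tau)e^{-\ell}I\preceq\frac\epsilon4I .
\]

Finally, $0\preceq X_{ij}\preceq RI$ with $R=4d\ell/N$, so $\sum\E X_{ij}^2\preceq5RI$. By \eqref{eq:bern}, the probability that $\sum X_{ij}$ deviates from its mean by $\epsilon/2$ or more is at most $2de^{-\epsilon^2/(42R)}=2de^{-\ell}$. For large $C_0$ the two failure probabilities sum to at most $\delta$.
\end{proof}

The matrix $\hat H+\epsilon P$ is again an upper bound on $H$, and exceeds it by at most $2\epsilon P$. It can therefore serve as the next $P$. Algorithm~\ref{alg} combines this recursion with a trust-region step.

\begin{algorithm}
\caption{FedGibbs}\label{alg}
\begin{algorithmic}
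\State \textbf{Initialization:} choose $x_1$, $K$, $\delta$ and $\epsilon\le1/20$. Set $P_1=L_1I$. Use \eqref{eq:par} and \eqref{eq:mu} with $\delta/K$ in place of $\delta$.
\For{$k=1,\dots,K$}
\State Server: broadcast $x_k$ and $P_k^{-1/2}$.
\For{each client $i\in[n]$}
\State Upload $d$ central differences, $w_i$ and $N_i$ samples.
\EndFor
\State Server: form $g_k$, $\hat H_k$ and $Q_k=\hat H_k+\epsilon P_k$.
\State $s_k=\arg\min\{g_k^Ts+\frac12s^TQ_ks:\ M\norm s\le\frac14\}$.
\State $x_{k+1}=x_k+s_k$, \quad $P_{k+1}=e^{M\norm{s_k}}Q_k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
FedGibbs has two requirements that FedZeN does not. Each local loss must be convex with Lipschitz Hessian, and the broadcast contains $O(d^2)$ scalars. The broadcast is the same for all clients, and for $n\ge d$ its size is at most of the order of their combined uploads.
\end{remark}

\section{Convergence analysis}
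Assumptions~\ref{as:1} and~\ref{as:2} hold throughout this section. Write $H_k=\nabla^2f(x_k)$, $\Delta_k=f(x_k)-f(x^\star)$ and
\[
k_0=1+\big\lceil\log\kappa/\log(1/(4\epsilon))\big\rceil .
\]

\begin{lemma}[Tracking]\label{lem:track}
With probability at least $1-\delta$, we have $P_k\succeq H_k$ and $Q_k\succeq H_k$ for all $k\le K$, and $Q_k\preceq(1+8\epsilon)H_k$ for $k_0\le k\le K$.
\end{lemma}

\begin{proof}
Suppose $H_k\preceq P_k\preceq\kappa_kH_k$, which holds for $k=1$ with $\kappa_1=\kappa$. By Theorem~\ref{thm:est}, with conditional probability at least $1-\delta/K$,
\[
H_k\preceq Q_k\preceq(1+2\epsilon\kappa_k)H_k .
\]
Assumption~\ref{as:2} then gives $H_{k+1}\preceq P_{k+1}\preceq e^{1/2}(1+2\epsilon\kappa_k)H_{k+1}$. So we may take $\kappa_{k+1}=2+4\epsilon\kappa_k$. It follows that $\kappa_k\le5/2+(4\epsilon)^{k-1}\kappa$, which is at most $4$ for $k\ge k_0$.
\end{proof}

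The next two theorems hold on the event of Lemma~\ref{lem:track}, on which every round has the cost \eqref{eq:cost}.

\begin{theorem}[Global linear convergence]\label{thm:global}
Let $3K\nu^2\le\Delta_1$, and let $D$ be the largest value of $\norm{x-x^\star}$ on the set $\{x:f(x)-f(x^\star)\le2\Delta_1\}$. Then $\Delta_{k+1}\le\Delta_k+3\nu^2$ for all $k\le K$, and for $k_0\le k\le K$,
\[
\Delta_{k+1}\le\Big(1-\frac1{8\max\{1,4MD\}}\Big)\Delta_k+4\nu^2 .
\]
\end{theorem}

\begin{proof}
Let $\varphi(s)=g_k^Ts+\frac12\norm s_{Q_k}^2$. The function $t\mapsto\varphi(ts_k)$ is minimized over $[0,1]$ at $t=1$, so $\frac12\norm{s_k}_{Q_k}^2\le-\varphi(s_k)$. By Assumption~\ref{as:2}, \eqref{eq:nu} and $Q_k\succeq H_k$,
\begin{align*}
\Delta_{k+1}-\Delta_k
&\le g_k^Ts_k+\nu\norm{s_k}_{Q_k}+\tfrac12e^{1/4}\norm{s_k}_{Q_k}^2\\
&\le\varphi(s_k)+\tfrac12\big(e^{1/4}-1+\tfrac15\big)\norm{s_k}_{Q_k}^2+\tfrac52\nu^2\\
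&\le\tfrac12\varphi(s_k)+3\nu^2 .
\end{align*}
This proves the first claim, and hence $\norm{x_k-x^\star}\le D$.

Let $t=1/\max\{1,4MD\}$ and $v=t(x^\star-x_k)$, so that $M\norm v\le1/4$. Assumption~\ref{as:2} and convexity give
\[
\nabla f(x_k)^Tv+\tfrac38\norm v_{H_k}^2\le f(x_k+v)-f(x_k)\le-t\Delta_k .
\]
For $k\ge k_0$ we have $Q_k\preceq2H_k$. Using $\nu a\le a^2/8+2\nu^2$,
\begin{align*}
\varphi(s_k)\le\varphi(v/4)
&\le\tfrac14\big(\nabla f(x_k)^Tv+\nu\norm v_{H_k}+\tfrac14\norm v_{H_k}^2\big)\\
&\le-\tfrac14t\Delta_k+\tfrac12\nu^2 .
\end{align*}
Substituting into the first display finishes the proof.
\end{proof}

\begin{theorem}[Linear-quadratic local bound]\label{thm:local}
Let $H_\star=\nabla^2f(x^\star)$ and $r_k=\norm{x_k-x^\star}_{H_\star}$. If $k_0\le k\le K$ and $M\max\{r_k,\nu\}\le\sqrt m/10$, then
\[
r_{k+1}\le10\,\epsilon\,r_k+\frac{3M}{\sqrt m}\,r_k^2+2\nu .
\]
\end{theorem}

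\begin{proof}
Put $\theta=Mr_k/\sqrt m\le1/10$. Write $\nabla f(x_k)=\bar H(x_k-x^\star)$, where $\bar H$ is the average Hessian on the segment from $x^\star$ to $x_k$. Both $\bar H$ and $Q_k$ lie between $e^{-\theta}H_\star$ and $(1+8\epsilon)e^\theta H_\star$, and $\bar H\preceq e^\theta H_\star$. Hence
\[
M\norm{Q_k^{-1}g_k}\le\frac M{\sqrt m}\,e^\theta(e^\theta r_k+\nu)<\frac14,
\]
so $s_k=-Q_k^{-1}g_k$. Therefore
\[
x_{k+1}-x^\star=Q_k^{-1}\big[(Q_k-\bar H)(x_k-x^\star)+\nabla f(x_k)-g_k\big],
\]
and $r_{k+1}\le\big((1+8\epsilon)e^{2\theta}-1\big)r_k+e^\theta\nu\le(10\epsilon+3\theta)r_k+2\nu$.
\end{proof}

\begin{remark}
The linear coefficient $10\epsilon$ contains no problem constant. The proofs also allow $\epsilon$ and $\mu$ to decrease from round to round. Taking $\epsilon_k=1/(20\log(k+2))$ makes the convergence superlinear up to zeroth-order precision, and multiplies the cost of round $k$ only by a power of $\log(k+2)$.
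\end{remark}

\begin{corollary}[Quadratic losses]\label{cor}
Let the $f_i$ be quadratic and $\sigma$-balanced, and let $\omega\in(0,1)$. Take $\epsilon=\frac1{20}\min\{1,\sqrt{d/n}\}$. With probability at least $1-\delta$, FedGibbs reaches $\norm{x_k-x^\star}\le\omega\norm{x_1-x^\star}$ in
\[
O\Big(1+\frac{\log(\kappa/\omega)}{\log(2+n/d)}\Big)
\]
rounds. In each round every client computes and uploads $\tilde O(\sigma d(1+d/n))$ values and scalars.
\end{corollary}

\begin{proof}
Here $L_2=M=\nu=0$ and $\Delta_k=r_k^2/2$. By Theorem~\ref{thm:global}, $r_k$ never increases. By Theorem~\ref{thm:local}, it contracts by $10\epsilon$ in each round from $k_0$ on. Passing to the Euclidean norm costs a factor $\sqrt\kappa$. The cost follows from \eqref{eq:cost}.
\end{proof}

\section{Comparison with gradient-based methods}
A \emph{gradient protocol of depth $T$} works in $T$ layers. In each layer every client answers one query, which is either a gradient, together with the function value, or a Hessian-vector product. Queries and output may depend measurably on a random seed and on all answers of all clients in earlier layers. Any federated method with $K$ rounds and $q$ such queries per client per round has depth at most $Kq$, whatever it communicates.

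\begin{theorem}[Lower bound for gradients]\label{thm:lower}
There is an absolute constant $d_0$ such that the following holds. Let $n\ge d\ge d_0$ and
\[
1\le T\le(d^2/n)^{1/11}/\log d .
\]
For every gradient protocol of depth $T$ there is a $2$-balanced federation of strongly convex quadratics $f_i(x)=\frac12x^TH_ix-e_1^Tx$, with $\kappa\le10^5T^2$, on which the output $\hat x$ satisfies
\[
\Prob\big(\norm{\hat x-x^\star}\ge\tfrac12\norm{x^\star}\big)\ge0.9 .
\]
This holds even if the protocol knows $m$ and $L_1$.
\end{theorem}

Thus, starting from $x_1=0$, halving the error takes depth $\Omega(\min\{\sqrt\kappa,(d^2/n)^{1/11}/\log d\})$. On the same instances, Corollary~\ref{cor} needs $O(\log\kappa)$ rounds of $\tilde O(d)$ values per client. Below, $o(1)$ refers to $d\to\infty$, uniformly in $n$, $T$ and the protocol.

\subsection{Gaussian tools}
Let $G$ be a standard Gaussian vector in the space of symmetric $d\times d$ matrices with the Frobenius inner product. Put $\Gamma=\sqrt{2/d}\,G$, so that $\E\Gamma^2=(1+1/d)I$. We use three standard facts.

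\textit{(G1) Norms} \cite{davidson,halko}. We have $\Prob(\norm\Gamma\ge2+s)\le2e^{-ds^2/4}$. If $\Xi$ is an $a\times b$ standard Gaussian matrix and $C$ is fixed, then each of the following fails with probability at most $e^{-s^2/2}$:
\begin{gather*}
\min_{\norm z=1}\norm{\Xi z}\ge\sqrt a-\sqrt b-s,\\
\norm{\Xi C}\le\norm C_F+(\sqrt a+s)\norm C,\\
\norm{\Xi C}_F\le\sqrt a\norm C_F+s\norm C .
\end{gather*}

\textit{(G2) Lanczos vectors} \cite{dumitriu}. Let $q_1=e_1$, and let $\Pi_t$ project orthogonally onto $\{q_1,\dots,q_t\}^\perp$. Put $\psi_t=\Pi_t\Gamma q_t$, $\beta_t=\norm{\psi_t}$ and $q_{t+1}=\psi_t/\beta_t$. Then, with $\beta_0=0$,
\[
\Gamma q_t=\beta_{t-1}q_{t-1}+\alpha_tq_t+\beta_tq_{t+1},
\]
where $\alpha_t\sim\mathcal N(0,2/d)$ and $d\beta_t^2\sim\chi^2_{d-t}$.

\textit{(G3) Conditioning.} Suppose that a standard Gaussian vector is measured by batches of linear functionals, each batch being chosen from the earlier answers and an independent seed. Given the transcript, the component in the common kernel of the functionals is standard Gaussian on that kernel, and the orthogonal component is known. This follows by induction on the batches.

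\subsection{The hard federation}
Set
\[
\rho=1-\frac1{100T},\qquad\eta=\rho+\frac1\rho-2,\qquad\gamma=\frac\eta{200}.
\]
Then $(100T)^{-2}\le\eta\le2(100T)^{-2}$. Also set $r=\lceil160T\log d\rceil$, $J=\lceil100T\log d\rceil$ and $h=\sum_{j\le T}1/j$.

Let $W$ be the diagonal matrix which, for each $j\in[T]$, has the eigenvalue $\lambda_j=\lambda j^2$ with multiplicity $r_j=\lceil r(T/j)^3\rceil$. Choose $\lambda$ so that $\tr W=1$, which gives $1/\lambda\le2rT^3h$. Let $Z_1,\dots,Z_n$ be standard Gaussian matrices of size $d\times\sum_jr_j$, independent of each other and of $G$. Define
\begin{equation}\label{eq:hard}
H_i=S+\gamma Z_iWZ_i^T,\qquad S=(2+\eta)I-\Gamma .
\end{equation}
The common part $S$ essentially determines the minimizer. The private term is a mask: its trace is small, but its spectrum is spread so that $T$ queries cannot filter it out.

Each query amounts to a product $H_iv$. By linearity we may assume that the queries $v_{i1},\dots,v_{iT}$ to client $i$ are orthonormal, adding dummy queries if needed. For the analysis we reveal more than the protocol sees, in $J$ batches:
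\begin{itemize}
\item For $t\le T$, batch $2t-1$ reveals $y_{it}=Z_i^Tv_{it}$ for all $i$. Put $u_{it}=Wy_{it}$.
\item For $t\le T$, batch $2t$ reveals $\gamma Z_iu_{it}-\Gamma v_{it}$ for all $i$. This determines $H_iv_{it}$.
\item For $t\le J$, batch $t$ also reveals $\Gamma q_t$.
\end{itemize}
These are adaptive linear measurements of $(G,Z_1,\dots,Z_n)$. Let $\mathcal F_t$ be generated by the seed and the first $t$ batches, and let $\Sigma_t$ be the conditional covariance operator of $G$ given $\mathcal F_t$. By (G3), $0\preceq\Sigma_t\preceq\Sigma_{t-1}\preceq I$. Moreover $\Sigma_t$ depends only on the functionals used, so it is $\mathcal F_{t-1}$-measurable. Write $V_i=[v_{i1}\cdots v_{iT}]$ and $U_i=[u_{i1}\cdots u_{iT}]$.

\subsection{The masks hide the common Hessian}

\begin{lemma}[The mask cannot be cancelled]\label{lem:mask}
With probability at least $1-d^{-2}$, every $U_i$ has full column rank and $\norm{U_i^+}_F^2\le64\,rT^4h^3$.
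\end{lemma}

\begin{proof}
Fix a client and drop its index. Condition on the seed, on $G$ and on the other masks. The interaction then measures $Z$ adaptively through $Z^Tv_1,Zu_1,Z^Tv_2,Zu_2,\dots$

Let $\Pi$ project orthogonally onto the span of $u_1,\dots,u_{t-1}$. Since $v_t$ is orthogonal to the earlier queries, (G3) shows that $(I-\Pi)y_t\sim\mathcal N(0,I-\Pi)$ given the past. Take a fresh standard Gaussian vector $\xi_t'$ and put $\xi_t=(I-\Pi)y_t+\Pi\xi_t'$. Then $\Xi=[\xi_1\cdots\xi_T]$ is a standard Gaussian matrix, and $y_t-\xi_t$ lies in the span of $Wy_1,\dots,Wy_{t-1}$. Hence $Y=[y_1\cdots y_T]$ satisfies
\[
Y=\Xi+WYR
\]
for some strictly upper triangular $T\times T$ matrix $R$. The rows that belong to the eigenvalue $\lambda_j$ are therefore $Y^{(j)}=\Xi^{(j)}(I-\lambda_jR)^{-1}$.

Since $r_j\ge r\ge16T$, (G1) shows that, except with probability $Te^{-r/32}$, every $\Xi^{(j)}$ has least singular value at least $\sqrt{r_j}/2$. On this event, take any unit vector $a\in\mathbb R^T$ and let $p(s)=(I-sR)^{-1}a$. As $R$ is nilpotent, $p$ is a vector polynomial of degree below $T$, and $p(0)=a$. Also
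\begin{equation}\label{eq:Ua}
\norm{Ua}^2\ge\frac14\sum_{j=1}^T\lambda_j^2r_j\norm{p(\lambda_j)}^2 .
\end{equation}
The Lagrange weights that extrapolate from $\lambda_1,\dots,\lambda_T$ to $0$ are
\[
\prod_{l\ne j}\frac{l^2}{l^2-j^2}=\frac{2(-1)^{j-1}(T!)^2}{(T-j)!\,(T+j)!},
\]
and have absolute value at most $2$. So $1\le2\sum_j\norm{p(\lambda_j)}$. By Cauchy--Schwarz and \eqref{eq:Ua},
\[
\frac1{\norm{Ua}^2}\le16\sum_j\frac1{\lambda_j^2r_j}\le\frac{16h}{\lambda^2rT^3}\le64\,rT^3h^3 .
\]
This bounds $\norm{U^+}^2$, and $\norm{U^+}_F^2\le T\norm{U^+}^2$. Since $n\le d^2$ and $T\le d$, the total failure probability is at most $nTe^{-r/32}\le d^{-2}$.
\end{proof}

\begin{lemma}[Information revealed]\label{lem:info}
We have
\[
\Lambda:=\E\tr(I-\Sigma_J)=O(nT^9\log^4d).
\]
\end{lemma}

\begin{proof}
Fix a transcript on which the conclusion of Lemma~\ref{lem:mask} holds. Let $\mathcal E$ be the space of symmetric matrices $X$ with $V_i^TXV_i=0$ for all $i$ and $Xq_t=0$ for all $t\le J$. Its codimension is at most $nT^2+dJ$. For $X\in\mathcal E$ define
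\[
\mathcal LX=\big(\gamma^{-1}\sqrt{2/d}\,XV_iU_i^+\big)_{i\in[n]} .
\]
Substituting $X$ for $G$ and $\mathcal LX$ for $(Z_i)_i$ makes every measured functional vanish. Indeed $V_i^TZ_i=0$ because $V_i^TXV_i=0$, and $\gamma Z_iU_i=\sqrt{2/d}\,XV_i$ because $U_i^+U_i=I$. So the common kernel contains the graph of $\mathcal L$.

By (G3), $\Sigma_J$ is the $G$-block of the orthogonal projector onto the kernel. It thus dominates the $G$-block of the projector onto the graph, which equals $(I+\mathcal L^*\mathcal L)^{-1}\succeq I-\mathcal L^*\mathcal L$ on $\mathcal E$ and vanishes on $\mathcal E^\perp$. Hence
\[
\tr(I-\Sigma_J)\le nT^2+dJ+\tr(\mathcal L^*\mathcal L).
\]
An orthonormal basis $\{X_a\}$ of the symmetric matrices satisfies $\sum_aX_a^2=\frac{d+1}2I$. Extending a basis of $\mathcal E$ to such a basis gives
\[
\tr(\mathcal L^*\mathcal L)\le2\gamma^{-2}\sum_i\norm{U_i^+}_F^2=O(nT^9\log^4d).
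\]
The other two terms are smaller because $n\ge d$. The remaining transcripts contribute at most $d^2\cdot d^{-2}$ to the expectation.
\end{proof}

\subsection{Each batch uncovers one Lanczos vector}
Lemma~\ref{lem:info} says that only a small fraction of $\Gamma$ is learned. The protocol could still try to concentrate on the part that determines $x^\star$. The next lemma rules this out.

\begin{lemma}\label{lem:depth}
Let $t\le J\le\sqrt d$, and let $v$ be an $\mathcal F_{t-1}$-measurable unit vector. Then
\[
\E(v^Tq_{t+1})^2\le t\big(2\Lambda/d^2+7/\sqrt d\big).
\]
\end{lemma}

\begin{proof}
Both $q_t$ and $\Pi_t$ are $\mathcal F_{t-1}$-measurable. Let $\bar\psi_t$ and $C_t$ be the mean and covariance of $\psi_t=\Pi_t\Gamma q_t$ given $\mathcal F_{t-1}$. Put $\theta_t=\E\norm{\bar\psi_t}^2$, so that $\theta_1=0$ and $\theta_t\le1$. With $q_t,\Pi_t$ held fixed, the prior covariance of $\Pi_t\Gamma q_t$ is $\Pi_t/d$. Since $\Sigma_{t-1}\preceq I$, we get $C_t\preceq I/d$.

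Let $\Phi$ be any $\mathcal F_{t-1}$-measurable matrix with $0\preceq\Phi\preceq(1+1/d)I$. Then
\begin{gather*}
q_{t+1}^T\Phi q_{t+1}\le\psi_t^T\Phi\psi_t+2|1-\beta_t^2|,\\
\E[\psi_t^T\Phi\psi_t\mid\mathcal F_{t-1}]=\bar\psi_t^T\Phi\bar\psi_t+\tr(\Phi C_t).
\end{gather*}
By (G2), $\E|1-\beta_t^2|\le t/d+\sqrt{2/d}$. Together these give
\begin{equation}\label{eq:one}
\E[q_{t+1}^T\Phi q_{t+1}]\le\theta_t+\frac{\E\tr\Phi}d+\frac6{\sqrt d}.
\end{equation}

Now let $\tilde\Gamma$ be an auxiliary centered Gaussian symmetric matrix with covariance $\frac2d(I-\Sigma_t)$. Define $\Phi_t=\tilde\E[\tilde\Gamma^2]$, where the expectation is over $\tilde\Gamma$ only. This matrix is $\mathcal F_{t-1}$-measurable, it satisfies $0\preceq\Phi_t\preceq(1+1/d)I$, and $\E\tr\Phi_t\le2\Lambda/d$. The prior covariance of $\Gamma$ is the sum of its covariance given $\mathcal F_t$ and the covariance of $\tilde\Gamma$. Hence
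\[
\frac{d-t-1}d-\tr C_{t+1}=\tilde\E\norm{\Pi_{t+1}\tilde\Gamma q_{t+1}}^2\le q_{t+1}^T\Phi_tq_{t+1}.
\]
On the other hand, (G2) gives
\[
\theta_{t+1}+\E\tr C_{t+1}=\E\beta_{t+1}^2=\frac{d-t-1}d .
\]
Thus $\theta_{t+1}\le\E[q_{t+1}^T\Phi_tq_{t+1}]$, and \eqref{eq:one} yields
\[
\theta_{t+1}\le\theta_t+2\Lambda/d^2+6/\sqrt d .
\]
Sum this recursion and apply \eqref{eq:one} with $\Phi=vv^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Note that $J=O(d^{1/11})$ and $1/\eta=O(d^{2/11})$. The following events hold together with probability $1-o(1)$:
\begin{gather*}
\norm\Gamma\le2+\eta/2,\qquad\Big\|\frac1n\sum_iZ_iWZ_i^T\Big\|\le9,\\
\max_i\tr(Z_iWZ_i^T)\le4d,\\
\max_{t\le J}\max\{|\alpha_t|,|\beta_t-1|\}\le d^{-1/3}.
\end{gather*}
The first three follow from (G1). For the second, take $\Xi=[Z_1\cdots Z_n]$, $C=I_n\otimes W^{1/2}$ and $s=\sqrt d$, and use $n\ge d$. The last follows from (G2), Chebyshev's inequality and a union bound.

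\emph{The instance is admissible.} On these events $H_i\succeq S\succeq\frac\eta2I$, and the average satisfies $S\preceq H\preceq5I$. So we may take $m=\eta/2$ and $L_1=5$, which gives $\kappa\le10^5T^2$. Moreover $\tr(H^{-1}H_i)\le d+(2\gamma/\eta)\,4d\le2d$.

\emph{The minimizer.} Let $\bar x=\sum_{j\le J}\rho^jq_j$. If all $\alpha_t$ were $0$ and all $\beta_t$ with $t\ge1$ were $1$, we would have $S\bar x-e_1=\rho^{J+1}q_J-\rho^Jq_{J+1}$. Since $\rho^J\le1/d$ and $\norm{\bar x}\ge1/2$, the actual residual satisfies
\[
\norm{H\bar x-e_1}\le(9\gamma+3d^{-1/3}+4/d)\norm{\bar x}.
\]
Multiplying by $\norm{H^{-1}}\le2/\eta$ gives, for large $d$,
\[
\norm{\bar x-x^\star}\le(0.09+o(1))\norm{\bar x}\le0.1\norm{\bar x}.
\]

\emph{The output.} Let $v=\hat x/\norm{\hat x}$, or $v=e_1$ if $\hat x=0$. This vector is $\mathcal F_{2T}$-measurable. By Lemmas~\ref{lem:info} and~\ref{lem:depth},
\[
\E\sum_{j=2T+2}^J(v^Tq_j)^2=O\Big(\frac{nT^{11}\log^6d}{d^2}+\frac{J^2}{\sqrt d}\Big)=o(1).
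\]
The first $2T+1$ Lanczos vectors carry only the fraction $(1-\rho^{4T+2})/(1-\rho^{2J})\le1/16$ of $\norm{\bar x}^2$. By Markov's inequality, $|v^T\bar x|\le0.3\norm{\bar x}$ with probability $1-o(1)$. In that case $\norm{\hat x-\bar x}\ge0.95\norm{\bar x}$, and so
\[
\norm{\hat x-x^\star}\ge0.85\norm{\bar x}\ge\tfrac12\norm{x^\star}.
\]
Thus, with probability $1-o(1)$, the instance is admissible and the protocol fails on it. By averaging, the protocol fails on some fixed admissible instance with probability at least $0.9$.
\end{proof}

\subsection{Sharpness}
Theorem~\ref{thm:lower} becomes void near $n=d^2$, and it has to.

\begin{proposition}\label{prop:sharp}
For $\sigma$-balanced convex quadratics and $\omega\le1/2$, a gradient protocol of depth $\tilde O((1+\sigma d^2/n)\log(\kappa/\omega))$ reaches relative accuracy $\omega$ with probability at least $1-\delta$.
\end{proposition}

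\begin{proof}
We replace the estimator in Algorithm~\ref{alg}, with $\epsilon=1/20$. Each client draws $q$ independent vectors $u$, uniform on the sphere of radius $\sqrt d$, and computes $A_iu$ by one Hessian-vector product. The server averages the $nq$ matrices $X=\frac12(A_iuu^T+uu^TA_i)$. We have $\E X=A_i$, and $\norm X\le\sigma d^2$ because $\norm{A_i}\le\tr A_i\le\sigma d$. Moreover
\[
2\,\E X^2\preceq dA_i^2+3\tr(A_i^2)I\preceq\sigma d^2A_i+3\sigma d\tr(A_i)I .
\]
Since $\frac1n\sum_iA_i\preceq I$, the average of $\E X^2$ over the clients is at most $2\sigma d^2I$. By \eqref{eq:bern}, $q=O(1+\sigma d^2\log(2dK/\delta)/n)$ gives the accuracy of Theorem~\ref{thm:est} in every round. The convergence analysis uses nothing else about the estimator.
\end{proof}

For $2$-balanced quadratics with $n\ge d$ and $\kappa\le d$, polylogarithmic depth is therefore achievable with gradients if and only if $n\ge d^2/\operatorname{polylog}d$.

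\begin{remark}
The cost of $\tilde O(d)$ values per client is optimal up to logarithms. Take $f_i(x)=\frac12\norm x^2-b_i^Tx$ with independent standard Gaussian $b_i$. Each value is one linear measurement of one $b_i$. By (G3), after $nd/2$ values in total, the conditional covariance of $x^\star=\frac1n\sum_ib_i$ has trace at least $d/(2n)$. Every output then satisfies $\E\norm{\hat x-x^\star}^2\ge\frac12\E\norm{x^\star}^2$.
\end{remark}

\section{Conclusions}
A balanced federation of at least $d$ convex clients can take Newton-type steps while each client spends, up to logarithms, the function values of one finite-difference gradient. Exact gradients achieve this only with about $d^2$ clients. For black-box objectives, spending the evaluation budget on gradient estimates can therefore cost exponentially more rounds than necessary. Our results count oracle calls and rounds, the constants are not tuned, and we report no experiments. We do not know the optimal exponent in Theorem~\ref{thm:lower}, or whether the broadcast of a $d\times d$ matrix can be avoided.

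\end{document}
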